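\documentclass[onecolumn,draftclsnofoot,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Boltzmann Meets Robbins: Asymptotically Optimal Distributed Routing under Uncertainty}
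\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boltzmann routing is a distributed method for minimizing the consumption of a network whose prices are observed with noise. Its long-term average consumption is known to approach the optimum at the almost sure rate $\cO(\sqrt{\log\log t/t})$. We ask how much faster a routing scheme can be, and whether the best rate requires central coordination. To this end, we let each link add an elastic toll that it computes from its own load alone. The resulting scheme keeps the known rate on every network. For arbitrary convex, possibly nonsmooth, consumption functions and almost every choice of their linear coefficients, its error is at most $[\frac12\tr(\Sigma\chi)+o(1)]\log t/t$, where $\Sigma$ is the noise covariance and $\chi$ is the sensitivity of the optimal loads to prices. We also show that, for almost every choice of these coefficients, no scheme has a smaller constant, even if it is centralized and knows the consumption functions up to their linear terms. Decentralization is thus asymptotically free.
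\end{abstract}

\begin{IEEEkeywords}
Boltzmann routing; asymptotic efficiency; distributed learning; fluctuations; tolls; uncertainty.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} energy consumed by a data network depends on how its traffic is routed, and routing decisions rest on noisy measurements. A network that learns its routes online pays for each imperfect decision while that decision is in force. The natural figure of merit is therefore the long-term average $\bar C(t)$ of the consumption actually incurred.

Mertikopoulos, Moustakas and Tzanakaki \cite{MMT16} studied this quantity for \emph{Boltzmann routing}, in which every source splits its traffic according to exponential weights on cumulative path prices. With the best temperature schedule, their main theorem \cite[Theorem~2 and Corollary~1]{MMT16} gives
\begin{equation}\label{eq:old}
\bar C(t)-C^*=\cO\big(\sqrt{\log\log t/t}\big)\quad\text{(a.s.)},
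\end{equation}
where $C^*$ is the minimum consumption. The same rate holds for general mirror descent dynamics \cite{MS18,CM26}, and accelerated or adaptive variants \cite{KB17,VAM22} retain the exponent $1/2$ under persistent noise. This exponent is the right one for bounds that are uniform over all convex costs. An operator, however, faces one fixed network.

For a fixed problem, more is known about centralized methods. The order $\log t/t$ is attainable under strong convexity \cite{HAK07}, and MetaGrad attains it adaptively under weaker growth conditions \cite{vEK16,KGvE16}. Efficient leading constants for the cumulative cost go back to Lai and Robbins \cite{LR79} in dimension one and to Wei \cite{Wei87} in higher dimension. These two works treat unconstrained problems with a nonsingular Jacobian at the solution, which the procedure estimates. For constrained or nonsmooth problems, the theory of \cite{DR21,DDJ23} identifies the optimal covariance of an \emph{averaged} iterate, assuming smoothness along an active manifold. It does not give the optimal cumulative cost of the points that are played. In a network all these difficulties occur together: capacities create kinks, some paths go unused, and no node can estimate a global Jacobian.

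In this paper, we determine the optimal rate, including its constant, for almost every network with convex costs, and we attain it with a distributed scheme. The sources still follow the Boltzmann rule, while each link charges a toll that pulls its load toward its recent average. The link tunes the strength of this pull by comparing the volatility of its load with the load's spread. We prove that the scheme always satisfies \eqref{eq:old} and that, for almost every linear perturbation of the costs and constant volatilities,
\begin{equation}\label{eq:new}
\bar C(t)-C^*=\Big[\tfrac12\tr(\Sigma\chi)+o(1)\Big]\frac{\log t}{t}\quad\text{(a.s.)}.
\end{equation}
The time needed to reach accuracy $\eps$ thus falls from $\tilde\cO(1/\eps^2)$ to $\tilde\cO(1/\eps)$. A matching lower bound shows that a central controller cannot improve the constant. To our knowledge, \eqref{eq:new} is new for general convex costs even among centralized methods.

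The improvement concerns a modified scheme, and the modification has a price. Unlike the original dynamics, it uses an upper bound on the noise level, and it takes flows and tolls to be in instantaneous equilibrium. Our results are asymptotic and are stated in continuous time.

\subsection*{Paper outline}
Section~\ref{sec:model} recalls the model and defines the matrix $\chi$. Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:analysis} states the upper and lower bounds. All proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}

We first recall the setting of \cite{MMT16}, and then single out the networks to which our sharp bound applies.

\subsection{Preliminaries}
The network has a finite set of links $\cE$ and finitely many sources. Source $i$ splits traffic of rate $\varrho_i>0$ over a finite set of paths $\cA_i$. We write $\cA$ for the disjoint union of these sets and
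\[
\cX=\Big\{x\in\R_+^{\cA}:\ \textstyle\sum_{\alpha\in\cA_i}x_\alpha=\varrho_i\text{ for all }i\Big\}
\]
for the set of flows. A flow induces the loads $w=\Pi x$, where $\Pi$ is the link-path incidence matrix, so loads range over the polytope $\cW=\Pi\cX$. The consumption is $C(x)=c(w)=\sum_e c_e(w_e)$, with minimum $C^*$ over $\cX$. All norms are Euclidean.

\begin{assumption}\label{as:cost}
Each $c_e\colon\R\to\R$ is convex.
\end{assumption}

The convex nondecreasing functions on $\R_+$ of \cite{MMT16} are covered by setting $c_e(w)=c_e(0)$ for $w<0$. The price $\pi_e(w_e)$ of link $e$ is a Borel selection of the subdifferential $\partial c_e(w_e)$, for instance the left derivative.

\subsection{Prices under uncertainty}
When the flow is $X(t)$ and the loads are $w(t)=\Pi X(t)$, each source observes the increments of the \emph{scores} of its paths,
\begin{equation}\label{eq:score}
dY_\alpha=\sum_{e\in\alpha}\big[\pi_e(w_e)\,dt+\sigma_e(X,t)\,dW_e\big],
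\end{equation}
where $W$ is a standard Wiener process in $\R^\cE$. As in \cite{MMT16}, the volatilities may depend on the state and on time.

\begin{assumption}\label{as:noise}
There are constants $\bar\sigma_e$ such that $|\sigma_e(x,t)|\le\bar\sigma_e$ for all $x$ and $t$.
\end{assumption}

Both assumptions are in force throughout, and we set $\Sigma=\diag(\bar\sigma_e^2)$. Our object of study is
\[
R(t)=\int_0^t[C(X(s))-C^*]\,ds=t\,[\bar C(t)-C^*].
\]

\subsection{Regular networks}
For $\vartheta\in\R^\cE$, the \emph{$\vartheta$-tilted network} has costs $c_e(w_e)+\vartheta_ew_e$ and prices $\pi_e+\vartheta_e$. A tilt changes the consumption per unit of traffic of each link. Let
\[
\cW^*(\vartheta)=\argmin_{w\in\cW}\{c(w)+\ip{\vartheta}{w}\},
\]
and let $\cA^*$ be the set of paths used by at least one minimizer of $C$.

\begin{definition}
The network is \emph{regular} if the following hold.
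\begin{enumerate}
\item[(R1)] $\cW^*(0)=\{w^*\}$, and there is a symmetric positive semidefinite matrix $\chi$ such that $\sup_{w\in\cW^*(\vartheta)}\|w-w^*+\chi\vartheta\|=o(\|\vartheta\|)$ as $\vartheta\to0$.
\item[(R2)] There is $\mu_0>0$ such that $C(x)-C^*\ge\mu_0\sum_{\alpha\notin\cA^*}x_\alpha$ for all $x\in\cX$.
\end{enumerate}
We call $\chi$ the \emph{susceptibility} of the network.
\end{definition}

Regularity allows kinks at the optimum, affine links, unused paths and non-unique optimal flows. It is also the typical case:

\begin{proposition}\label{prop:generic}
For every network, the $\vartheta$-tilted network is regular for Lebesgue-almost every $\vartheta$. Every regular network has quadratic growth: for some $\mu>0$ and some $w^*\in\cW^*(0)$,
\begin{equation}\label{eq:QG}\tag{QG}
c(w)-C^*\ge\mu\|w-w^*\|^2\quad\text{for all }w\in\cW.
\end{equation}
\end{proposition}

Statements of this kind are standard in convex analysis \cite{Roc00,DL11}. We derive the form that we need in Appendix~\ref{app:regular}.

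\begin{remark}
Consider parallel links with $C^2$ costs, an interior optimum and $h_e=c_e''(w_e^*)>0$. The implicit function theorem shows that this network is regular, with
\[
\tr(\Sigma\chi)=\sum_e\frac{\bar\sigma_e^2}{h_e}\Big(1-\frac{1/h_e}{\sum_{e'}1/h_{e'}}\Big).
\]
For piecewise affine costs, such as the energy model of \cite{MMT16}, the map $\cW^*$ is locally constant almost everywhere, so $\chi=0$ for almost every tilt.
\end{remark}

\section{Elastic Boltzmann Routing}\label{sec:scheme}

The scheme has one parameter, a price scale $\kappa>0$, and it runs in epochs. Epoch $n\ge1$ is the interval $[T_{n-1},T_n)$, where $T_n=\sum_{k=1}^nk!$ and $T_0=0$. In epoch $n$ we use
\begin{equation}\label{eq:clock}
L_n=\log(n+2),\qquad \eta_n=L_n^{-1/2},\qquad a(t)=\frac{(n-1)!}{L_n^2}+t-T_{n-1},\qquad \ell_n=\log(1+nL_n^2).
\end{equation}
Thus $\ell_n$ is the integral of $1/a$ over the epoch. The value of a variable at the end of an epoch means its left limit.

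\subsection{The sources' rule}
Scores are reset to zero at the start of each epoch and then follow \eqref{eq:score}. Given tolls $\tau_e$, source $i$ routes according to
\begin{equation}\label{eq:EBR}\tag{EBR}
X_\alpha=\varrho_i\,\frac{\exp\big(-\eta_n[Y_\alpha/\kappa+\sum_{e\in\alpha}\tau_e]\big)}{\sum_{\beta\in\cA_i}\exp\big(-\eta_n[Y_\beta/\kappa+\sum_{e\in\beta}\tau_e]\big)},\qquad\alpha\in\cA_i.
\end{equation}
Tolls are signals of either sign and do not count as consumption. We use the label \eqref{eq:EBR} for the whole scheme, including the toll rule below.

\subsection{The links' rule}
Let $m_{e,n}$ be the mean load of link $e$ over epoch $n$, with $m_{e,0}=0$. At time $T_{n-1}$ the link sets $(\bar w_e,V_e,N_e)=(m_{e,n-1},1,0)$. It then updates
\begin{equation}\label{eq:state}
\dot{\bar w}_e=(w_e-\bar w_e)/a,\qquad \dot V_e=(w_e-\bar w_e)^2,\qquad \dot N_e=\gamma_e^2/a,
\end{equation}
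where $\gamma_e(t)\in[0,1]$ is a \emph{gain} specified below. These variables determine the spread of the load around any level $y$, since differentiation shows that
\begin{equation}\label{eq:Vy}
V_e^y:=V_e+a(\bar w_e-y)^2=1+\frac{(n-1)!}{L_n^2}(m_{e,n-1}-y)^2+\int_{T_{n-1}}^t(w_e-y)^2\,ds.
\end{equation}

\paragraph{The toll}
For $g\in\R$ and $V>0$, let
\[
\Lambda(g,V)=\log\int_0^\infty e^{\lambda g-\lambda^2V/2}\,\nu(d\lambda),\qquad \nu(d\lambda)=\frac{d\lambda}{2\lambda(1+|\log\lambda|)^2}.
\]
Here $\nu$ is a probability measure, and $\Lambda(\cdot,V)$ is an increasing bijection of $\R$. Denote its inverse by $\Phi(\cdot,V)$. The toll $\tau_e$ is the solution of
\begin{equation}\label{eq:toll}
\Psi_e'(\tau_e)=w_e,\qquad\text{where}\quad\Psi_e(\tau)=\bar w_e\tau-\Phi\Big(\frac{N_e-\tau^2/a}{2},V_e\Big).
\end{equation}
Equivalently, $\tau_e=a\,b_e(w_e-\bar w_e)$, where $1/b_e>0$ is the derivative of $\Phi$ in its first argument. The toll therefore acts as a spring of adaptive stiffness.

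\paragraph{The gain}
Let $\rho_e\ge0$ be the volatility of the link's load, defined within each epoch by $d[w_e]=\rho_e^2\,dt$, and set
\begin{equation}\label{eq:J}
J_e(t)=\min\Big\{L_n^2,\int_{T_{n-1}}^t\rho_e\,ds\Big\}.
\end{equation}
The gain equals a constant $\gamma_{e,n}$ while $J_e<L_n^2$, and it equals $1$ for the rest of the epoch. Write $J_{e,n}$ and $V_{e,n}^y$ for the values at the end of epoch $n$. Starting from $\gamma_{e,1}=\gamma_{e,2}=1$, the link computes at time $T_{n+1}$
\begin{equation}\label{eq:gain}
\hat\Gamma_{e,n}=\sqrt{\ell_nV_{e,n}^{m_{e,n+1}}},\qquad
\gamma_{e,n+2}=\operatorname{proj}_{[0,1]}\Big(\gamma_{e,n}+\frac{J_{e,n}-\hat\Gamma_{e,n}}{\sqrt n}\Big).
\end{equation}

\subsection{Discussion}

\paragraph{Basic properties}
A source uses only the scores and tolls of its own paths. A link uses only the clock and its own load. Neither knows any consumption function.

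At each instant, \eqref{eq:EBR} and \eqref{eq:toll} have a unique joint solution. They are the optimality conditions of a strongly convex problem whose gradient flow is the link-by-link adjustment $\dot\tau_e=w_e-\Psi_e'(\tau_e)$, and we treat this adjustment as instantaneous. Our upper bounds hold for every solution of the closed-loop dynamics. For constant positive volatilities, a weak solution exists and is unique in law (Appendix~\ref{app:prelim}).

\paragraph{On the gain update}
The following heuristic explains \eqref{eq:gain} and is not used in the proofs. In the scalar model $dw=-(hw\,dt+\sigma\,dW)/(bt)$ with $b<2h$, the efficient stiffness is $b=h$. Over a logarithmic time span $\ell$, one finds $J\approx\sigma\ell/b$ and $\hat\Gamma\approx\sigma\ell/\sqrt{b(2h-b)}$. Hence $J-\hat\Gamma$ has the sign of $h-b$, and the link can tell whether it is too soft without observing any price.

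\paragraph{Relation to earlier methods}
The function $\Phi$ is a mixture boundary in the sense of Robbins and Siegmund \cite{RS70}. Mixing over learning rates to obtain second-order regret bounds is the idea behind Squint and MetaGrad \cite{KvE15,vEK16}. Coordination through link tolls is the dual decomposition of \cite{LL99}, and \eqref{eq:gain} is a step of online gradient descent \cite{Zin03}. The new element is the local quantity $J-\hat\Gamma$, together with the proof that balancing it on every link yields the optimal constant for the whole network.

\section{Convergence Analysis}\label{sec:analysis}

Consider the matrix whose columns are the differences $\Pi_\alpha-\Pi_\beta$ of incidence vectors of paths with a common source. Let $\Delta$ be the larger of $1$ and the largest absolute value of its minors. This number depends only on the topology, and $\Delta\le|\cE|^{|\cE|/2}$ by Hadamard's inequality. Our main result is the following:

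\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:EBR} is run with $\kappa>\Delta\sqrt{\tr\Sigma}$. Then the following hold almost surely.
\begin{enumerate}
\item[a)] On every network, $\bar C(t)-C^*=\cO(\sqrt{\log\log t/t})$.
\item[b)] Under \eqref{eq:QG}, $\bar C(t)-C^*=\cO(\log t/t)$ and $\|w(t)-w^*\|=\cO\big((\log\log t)^6/\sqrt t\big)$.
\item[c)] On every regular network,
\begin{equation}\label{eq:upper}
\limsup_{t\to\infty}\frac{t}{\log t}\,[\bar C(t)-C^*]\le\frac12\tr(\Sigma\chi).
\end{equation}
\end{enumerate}
\end{theorem}

Part a) recovers the rate \eqref{eq:old}, and by Proposition~\ref{prop:generic} the other two parts apply to almost every tilt of every network. The constant in \eqref{eq:upper} does not involve $\kappa$, so a crude overestimate of the noise does not affect it.

The proof occupies Appendices~\ref{app:prelim}--\ref{app:regular}. Its starting point is that the It\^o correction can be charged to the links in many ways, because noise that affects all optimal paths of a source equally does not move traffic between them. Each such allocation gives link $e$ an effective noise level, which the link cannot observe. The update \eqref{eq:gain} lets it compete with all these levels at once. Finally, because the cost is a sum over links, suitable allocations approach the constant $\frac12\tr(\Sigma\chi)$.

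To see that this constant is optimal, we give the competitor more information. A \emph{centralized scheme} is a progressively measurable rule that chooses $X(t)\in\cX$ from an independent random seed and the past noisy prices of all individual links. It may depend on the topology, on the functions $c_e$ and $\pi_e$, and on $\Sigma$, but not on the tilt $\vartheta$. A subscript $\vartheta$ refers to the tilted network.

\begin{theorem}\label{thm:lower}
Suppose that $\sigma_e\equiv\bar\sigma_e>0$ for all $e$. For every centralized scheme and almost every $\vartheta$,
\[
\liminf_{t\to\infty}\frac{t}{\log t}\,[\bar C_\vartheta(t)-C_\vartheta^*]\ge\frac12\tr(\Sigma\chi_\vartheta)\quad\text{(a.s.)}.
\]
\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. It is an analogue of the almost-everywhere bounds for prediction due to Rissanen \cite{Ris84} and to Ploberger and Phillips \cite{PP03}. An exceptional set is unavoidable, since a scheme may play the optimum of one particular tilt forever. Combining the two theorems with Proposition~\ref{prop:generic}, we obtain:

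\begin{corollary}
Suppose that $\sigma_e\equiv\bar\sigma_e>0$ and $\kappa>\Delta\sqrt{\tr\Sigma}$. For every network and almost every $\vartheta$, the scheme \eqref{eq:EBR} satisfies
\[
\lim_{t\to\infty}\frac{t}{\log t}\,[\bar C_\vartheta(t)-C_\vartheta^*]=\frac12\tr(\Sigma\chi_\vartheta)\quad\text{(a.s.)}.
\]
No centralized scheme has a smaller constant on a set of tilts of positive measure.
\end{corollary}

\section{Conclusions and Perspectives}

Elastic tolls preserve the convergence rate of Boltzmann routing on every network and nearly square it on almost every one. The resulting constant is the best available to any controller, although each link sees only its own load. Several questions remain open. We have no finite-time version of \eqref{eq:upper}, and the factorial epochs make the approach to the limit slow. It would also be useful to treat discrete time, and tolls that adjust at finite speed.

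\appendices
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Preliminary Results}\label{app:prelim}

Dividing costs and volatilities by $\kappa$ divides both $R$ and $\tr(\Sigma\chi)$ by $\kappa$. In proving Theorem~\ref{thm:main} we may therefore assume that
\begin{equation}\label{eq:norm}
\kappa=1,\qquad \Delta\sqrt{\tr\Sigma}<1;
\end{equation}
in particular, $\bar\sigma_e<1$. The letter $K$ denotes positive constants that may change from line to line and may depend on the sample path, but not on $n$ or $t$. For $t$ in epoch $n$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
\ell_n\sim L_n\sim\log\log t,\qquad \sum_{k\le n}\ell_k\sim n\log n\sim\log t.
\end{equation}
Fix a minimizer $x^*$ of $C$, let $w^*=\Pi x^*$, and put
\[
V_e^*=V_e^{w_e^*},\qquad \phi_e=\tau_ew_e^*-\Psi_e(\tau_e),\qquad M(t)=\sum_e\int_0^t(w_e^*-w_e)\,\sigma_e\,dW_e.
\]
We will use the fact that a continuous local martingale is a time-changed Wiener process \cite{KS91}. In particular, $M=o([M])+\cO(1)$ almost surely. We begin with a single link and drop its index.

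\begin{lemma}\label{lem:link}
The function $\Psi$ is smooth in $(\tau,a,\bar w,V,N)$ and strongly convex in $\tau$. Let $\dot\Psi$ be its derivative along \eqref{eq:clock} and \eqref{eq:state} with $\tau$ held fixed. At the current toll,
\begin{gather}
\dot\Psi\le-\tfrac12\gamma^2\Psi'',\label{eq:drift}\\
\phi\le\sqrt{V^*\,[N+K\log(3+N+\log V^*)]}.\label{eq:phi}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Subscripts denote partial derivatives, and $r$ is the first argument of $\Phi$. Under the probability measure proportional to $e^{\lambda g-\lambda^2V/2}\nu(d\lambda)$, the variable $\lambda$ has mean $\Lambda_g>0$, variance $\Lambda_{gg}$ and second moment $-2\Lambda_V$. Hence $\Phi$ is smooth and
\[
\Phi_r=\frac1{\Lambda_g}>0,\qquad \Phi_{rr}=-\frac{\Lambda_{gg}}{\Lambda_g^3}\le0,\qquad 2\Phi_V\Phi_r^2=\frac{\Lambda_{gg}+\Lambda_g^2}{\Lambda_g^3}=\Phi_r-\Phi_{rr}.
\]
We have $\Psi'=\bar w+\Phi_r\tau/a$ and $\Psi''=\Phi_r/a-\Phi_{rr}\tau^2/a^2\ge\Phi_r(N/2,V)/a$, which proves strong convexity. At the current toll $w-\bar w=\Phi_r\tau/a$, so
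\[
\dot\Psi=\frac{(w-\bar w)\tau}{a}-\Phi_r\Big(\frac{\gamma^2}{2a}+\frac{\tau^2}{2a^2}\Big)-\Phi_V(w-\bar w)^2
=-\frac{\gamma^2\Phi_r}{2a}+\frac{\tau^2\Phi_{rr}}{2a^2}.
\]
This gives \eqref{eq:drift} because $\gamma\le1$.

Next, let $g=\Phi((N-\tau^2/a)/2,V)$, so that $\phi=g+\tau(w^*-\bar w)$. For every $\lambda$,
\[
\lambda\phi-\lambda^2V^*/2\le\lambda g-\lambda^2V/2+\tau^2/(2a).
\]
Therefore $\Lambda(\phi,V^*)\le N/2$. Set $y=\phi/\sqrt{V^*}$; we may assume that $y\ge1$. On the interval where $y\le\lambda\sqrt{V^*}\le y+1$, the exponent $\lambda\phi-\lambda^2V^*/2$ is at least $(y^2-1)/2$. Since $V^*\ge1$, we also have $1+|\log\lambda|\le(y+1)(1+\log V^*)$ there, so the interval has $\nu$-measure at least $[2(y+1)^3(1+\log V^*)^2]^{-1}$. It follows that
\[
y^2\le N+3+6\log(y+1)+4\log(1+\log V^*).
\]
This implies $y^2\le K(1+N+\log V^*)$. Substituting this estimate in the right-hand side yields \eqref{eq:phi}.
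\end{IEEEproof}

In epoch $n$ we have $N_e\le\ell_n$ and $V_e^*\le1+Ka\le Kn!$. Hence \eqref{eq:phi} gives
\begin{equation}\label{eq:crude}
\phi_e\le K\sqrt{V_e^*L_n}.
\end{equation}

We now couple the links with the sources. Let $h^*(y)=\sum_i\varrho_i\log\sum_{\alpha\in\cA_i}e^{y_\alpha}$ and, in epoch $n$,
\begin{equation}\label{eq:U}
U=\min_{\tau\in\R^\cE}\Big\{\eta_n^{-1}h^*\big(-\eta_n(Y+\Pi^\top\tau)\big)+\sum_e\Psi_e(\tau_e)\Big\}.
\end{equation}
The objective is smooth and strongly convex, and its first-order condition is \eqref{eq:toll} with $w=\Pi X$ given by \eqref{eq:EBR}. By the implicit function theorem, $\tau$, $X$, $w$ and $U$ are smooth functions of $(Y,a,\bar w,V,N)$. Put
\[
D=\diag(\Psi_e''),\qquad G=\eta_n\Pi\,\nabla^2h^*\,\Pi^\top,\qquad H=D(G+D)^{-1}G,
\]
all evaluated at the current point. If $Y$ moves in the direction $\Pi^\top\zeta$, the induced variations satisfy $\delta w=D\,\delta\tau=-G(\zeta+\delta\tau)$, so $\delta w=-H\zeta$. In particular,
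\begin{equation}\label{eq:rho}
\rho_e^2=\sum_{e'}H_{ee'}^2\sigma_{e'}^2.
\end{equation}

This also proves the well-posedness claim of Section~\ref{sec:scheme}. For constant volatilities and a given continuous score path, \eqref{eq:state} is a locally Lipschitz differential equation with bounded solutions and at most $|\cE|$ switches per epoch, determined by \eqref{eq:J} and \eqref{eq:rho}. Thus $X$ is a non-anticipating functional of the observed prices. Prices are bounded on $\cW$, so for positive volatilities Girsanov's theorem \cite{KS91} provides a weak solution that is unique in law.

For a constant matrix $A\in\R^{\cE\times\cE}$, which represents an allocation of the noise to the links, define
\[
\tilde\sigma_e=\sqrt{(A\Sigma A^\top)_{ee}},\qquad F_A=\tfrac12\tr\big[\Sigma(I-A)^\top G(I-A)\big].
\]
For $A=I$ we have $\tilde\sigma_e=\bar\sigma_e$ and $F_A=0$.

\begin{lemma}\label{lem:master}
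Suppose that $\tilde\sigma_e\le1$ for all $e$. For $t$ in epoch $n$, including its end,
\begin{equation}\label{eq:master}
\int_{T_{n-1}}^t\ip{\pi}{w-w^*}\,ds\le\frac{h^*(0)}{\eta_n}+\sum_e\big[\phi_e(t)+(\tilde\sigma_e-\gamma_{e,n})J_e(t)\big]+\int_{T_{n-1}}^tF_A\,ds+M(t)-M(T_{n-1}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By the envelope theorem, $\nabla_YU=-X$. The function $\zeta\mapsto U(Y+\Pi^\top\zeta)$ therefore has gradient $-w$ and Hessian $H$, and It\^o's formula gives
\begin{equation}\label{eq:ito}
dU=-\ip{X}{dY}+\sum_e\big(\dot\Psi_e+\tfrac12\sigma_e^2H_{ee}\big)\,dt.
\end{equation}
For $\zeta\in\R^\cE$, let $v=H\zeta$ and $\xi=\zeta-D^{-1}v$. Then $v=G\xi$, so $\zeta^\top v=v^\top D^{-1}v+\xi^\top G\xi$. With $\zeta'=(I-A)\zeta$, we obtain
\begin{align*}
\tfrac12\zeta^\top H\zeta
&=(A\zeta)^\top v-\tfrac12v^\top D^{-1}v+(\zeta')^\top G\xi-\tfrac12\xi^\top G\xi\\
&\le(A\zeta)^\top v-\tfrac12v^\top D^{-1}v+\tfrac12(\zeta')^\top G\zeta'.
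\end{align*}
Sum this over the columns $\zeta$ of $\diag(\sigma_e)$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
\[
\frac12\sum_e\sigma_e^2H_{ee}\le\sum_e\Big(\tilde\sigma_e\rho_e-\frac{\rho_e^2}{2\Psi_e''}\Big)+F_A.
\]
Moreover, $\frac12\gamma_e^2\Psi_e''+\rho_e^2/(2\Psi_e'')\ge\gamma_e\rho_e$. In view of \eqref{eq:drift}, the sum in \eqref{eq:ito} is thus at most $\sum_e(\tilde\sigma_e-\gamma_e)\rho_e+F_A$. Once $J_e$ reaches $L_n^2$ we have $\gamma_e=1\ge\tilde\sigma_e$, so the $e$-th term integrates to at most $(\tilde\sigma_e-\gamma_{e,n})J_e(t)$.

At the start of the epoch, taking $\tau=0$ in \eqref{eq:U} gives $U\le h^*(0)/\eta_n$, because $\Phi(0,1)>0$. At time $t$, the inequality $h^*(y)\ge\ip{y}{x^*}$ gives $U\ge-\ip{Y}{x^*}-\sum_e\phi_e$. The claim follows by integrating \eqref{eq:ito} and using $\ip{X-x^*}{dY}=\ip{\pi}{w-w^*}\,dt-dM$.
\end{IEEEproof}

\section{Convergence of Long-Term Averages}\label{app:averages}

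We repeatedly use the convexity inequality $C(X)-C^*\le\ip{\pi}{w-w^*}$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}a)]
Let $t$ lie in epoch $n\ge2$, and sum \eqref{eq:master} over the epochs with $A=I$. We have $V_e^*\le Kk!$ in epoch $k<n$, and $V_e^*(t)\le Kt$. By \eqref{eq:crude},
\[
R(t)\le KnL_n^2+K\sqrt{L_n}\Big(\sqrt t+\sum_{k<n}\sqrt{k!}\Big)+M(t)\le K\sqrt{tL_n}+M(t).
\]
Since $[M](t)\le Kt$, the law of the iterated logarithm and \eqref{eq:stirling} complete the proof.
\end{IEEEproof}

Under quadratic growth, we first bound each epoch separately. Let $I_n(t)=\int_{T_{n-1}}^t\|w-w^*\|^2ds$ and $I_n=I_n(T_n)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sum_e(m_{e,n}-w_e^*)^2\le I_n/n!\qquad(n\ge1).
\end{equation}

\begin{lemma}\label{lem:apriori}
Under \eqref{eq:QG}, almost surely, the following bounds hold throughout epoch $n$ for all large $n$:
\[
I_n\le KL_n^2,\qquad V_e^*\le KL_n^2,\qquad \phi_e\le KL_n^{3/2},\qquad \|w(t)-w^*\|\le KL_n^6/\sqrt t.
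\]
\end{lemma}

\begin{IEEEproof}
The martingale $M(t)-M(T_{n-1})$ has quadratic variation at most $I_n(t)$. By the exponential martingale inequality, it exceeds $\frac\mu2I_n(t)+\frac2\mu\log n$ somewhere in the epoch with probability at most $n^{-2}$. The Borel--Cantelli lemma, \eqref{eq:QG} and \eqref{eq:master} with $A=I$ then give, for all large $n$,
\begin{equation}\label{eq:self}
\frac\mu2I_n(t)\le KL_n^2+\sum_e\phi_e(t).
\end{equation}
By \eqref{eq:Vy}, \eqref{eq:crude} and \eqref{eq:jensen},
\[
\sum_e\phi_e\le KL_n+\frac\mu4\sum_eV_e^*\le KL_n+\frac\mu4\big[I_n(t)+I_{n-1}/L_n^2\big].
\]
Hence $I_n\le KL_n^2+I_{n-1}/L_n^2$, and $I_n\le KL_n^2$ follows by induction. This yields the bounds on $V_e^*$ and $\phi_e$. Returning to \eqref{eq:self}, we also find $\phi_e\ge-KL_n^2$ for every $e$.

For the last bound, drop the index $e$ and write $L=L_n$, $y=|\tau|/\sqrt a$ and $g=\Phi((N-y^2)/2,V)$. Since $\sqrt a\,|\bar w-w^*|\le KL$, we have
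\[
g=\phi-\tau(w^*-\bar w)\ge-KL^2-KLy.
\]
Restricting the integral that defines $\Lambda$ to $\lambda\le1$ gives
\[
(N-y^2)/2=\Lambda(g,V)\ge-\log2+\min\{g,0\}-V/2\ge-KL^2-KLy.
\]
Thus $y\le KL$ and $g\ge-KL^2$. Since $\Lambda_g$ increases with $g$ and $\Lambda(-KL^2,V)\le0$,
\[
\Lambda_g(g,V)\ge\int_{1/(2L^2)}^{1/L^2}\lambda\,e^{-KL^2\lambda-\lambda^2V/2}\,\nu(d\lambda)\ge\frac1{KL^4}.
\]
Consequently $|w-\bar w|=y/(\Lambda_g\sqrt a)\le KL^5/\sqrt a$. Finally, $T_{n-1}\le2(n-1)!$ implies $a\ge t/(2L^2)$.
\end{IEEEproof}

The next lemma is where the gain update enters. Let $\cI_e(t)=\int_0^t(w_e-w_e^*)^2ds$.

\begin{lemma}\label{lem:fine}
Assume \eqref{eq:QG}. Almost surely, $\cI_e(t)=\cO(\log t)$ for all $e$. Moreover, if $A$ satisfies $\tilde\sigma_e<1$ for all $e$, then along $t=T_n$,
\begin{equation}\label{eq:fine}
\int_0^t\ip{\pi}{w-w^*}\,ds\le\sum_e\tilde\sigma_e\sqrt{\cI_e(t)\log t}+\int_0^tF_A\,ds+o(\log t).
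\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $\eps>0$ with $\tilde\sigma_e+\eps\le1$ for all $e$. Consider one link, drop its index, and let $\beta=\tilde\sigma+\eps$. Write $\phi_k$ and $V_k^*$ for the values at the end of epoch $k$, and set $\Gamma_k=\sqrt{\ell_kV_k^*}$.

Let $k$ be large. If $J_k<L_k^2$, then $N=\gamma_k^2\ell_k$ at the end of the epoch. By Lemma~\ref{lem:apriori} the logarithm in \eqref{eq:phi} is $o(\ell_k)$, so $\phi_k\le(\gamma_k+\eps)\Gamma_k$. If instead $J_k=L_k^2$, then $\phi_k\le KL_k^{3/2}\le\eps J_k$. In both cases,
\begin{equation}\label{eq:epoch}
\phi_k+(\tilde\sigma-\gamma_k)J_k\le(\beta+\eps)\Gamma_k+(\gamma_k-\beta)(\Gamma_k-J_k).
\end{equation}

The map $y\mapsto\sqrt{V^y}$ is $\sqrt a$-Lipschitz, and $a\le2\,k!$ in epoch $k$. Hence \eqref{eq:jensen} gives
\[
|\hat\Gamma_k-\Gamma_k|\le\sqrt{2\ell_kI_{k+1}/(k+1)}\to0.
\]
Put $d_k=\hat\Gamma_k-J_k=\cO(L_k^2)$. Since $\beta\in[0,1]$, the update \eqref{eq:gain} implies
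\[
(\gamma_k-\beta)d_k\le\frac{\sqrt k}{2}\big[(\gamma_k-\beta)^2-(\gamma_{k+2}-\beta)^2\big]+\frac{d_k^2}{2\sqrt k}.
\]
Summing by parts over odd and even $k\le n$ separately, we get $\sum_{k\le n}(\gamma_k-\beta)d_k\le K\sqrt n\,L_n^4$. The last term of \eqref{eq:epoch} therefore sums to at most $o(n)$.

By \eqref{eq:Vy}, \eqref{eq:jensen} and Lemma~\ref{lem:apriori}, we have $\sum_{k\le n}V_k^*\le\cI(T_n)+Kn$ for this link. Also, $\sum_{k\le n}1/\eta_k=o(n\log n)$. Now sum \eqref{eq:master} over the epochs and apply the Cauchy--Schwarz inequality to $\sum_k\Gamma_k$. At $t=T_n$, this gives
\begin{equation}\label{eq:sum}
\int_0^t\ip{\pi}{w-w^*}\,ds\le\sum_e(\tilde\sigma_e+2\eps)\Big[(\cI_e(t)+Kn)\sum_{k\le n}\ell_k\Big]^{1/2}+\int_0^tF_A\,ds+M(t)+o(\log t).
\end{equation}
Take $A=I$ first. The left-hand side is at least $\mu\sum_e\cI_e$, while $M=o(\sum_e\cI_e)+\cO(1)$. By \eqref{eq:stirling}, it follows that $\sum_e\cI_e(t)=\cO(\log t)$ along $T_n$, and hence for all $t$ by monotonicity. In particular, $M(t)=o(\log t)$. Since $n=o(\log t)$ and $\eps$ is arbitrary, \eqref{eq:sum} now implies \eqref{eq:fine} for general $A$.
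\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}b)]
Lemma~\ref{lem:fine} with $A=I$ gives $R(T_n)=\cO(\log T_n)$. This extends to all $t$ because $R$ is nondecreasing and $\log T_n\sim\log T_{n-1}$. The bound on $w(t)$ follows from Lemma~\ref{lem:apriori} and \eqref{eq:stirling}.
\end{IEEEproof}

\section{The Sharp Rate on Regular Networks}\label{app:regular}

Assume (R1), and write $f(z)=c(w^*+z)-C^*$ for $z\in\cZ=\cW-w^*$. Any maximizer $z(\theta)$ of $\ip{\theta}{z}-f(z)$ over $\cZ$ satisfies $z(\theta)=\chi\theta+o(\|\theta\|)$. These maximizers are the subgradients of the maximum value $f^*(\theta)$. Integrating along segments, we obtain
\begin{equation}\label{eq:expand}
f^*(\theta)=\tfrac12\theta^\top\chi\theta+o(\|\theta\|^2),\qquad f(z(\theta))=\tfrac12\theta^\top\chi\theta+o(\|\theta\|^2).
\end{equation}
Let $q(z)=\sup_\theta\{\ip{\theta}{z}-\frac12\theta^\top\chi\theta\}$. This is a positive definite quadratic form on the range $\cR$ of $\chi$, with $q(\chi\theta)=\frac12\theta^\top\chi\theta$, and it is infinite off $\cR$. Applying Fenchel's inequality at $r_k\theta$ shows that
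\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}f(r_kz_k)/r_k^2\ge q(z)\qquad\text{whenever }r_k\downarrow0,\ z_k\to z,\ r_kz_k\in\cZ.
\end{equation}

\begin{IEEEproof}[Proof of Proposition \ref{prop:generic}]
Property \eqref{eq:QG} follows near $w^*$ from \eqref{eq:liminf}, and elsewhere from compactness and the uniqueness of $w^*$.

For (R1) we use the theorem of Alexandrov and Mignot \cite{Roc00}: if $\varphi$ is a finite convex function on $\R^d$, then at almost every $\theta_0$ it is differentiable and there is a symmetric positive semidefinite matrix $\chi$ with
\[
\sup_{v\in\partial\varphi(\theta_0+\theta)}\|v-\nabla\varphi(\theta_0)-\chi\theta\|=o(\|\theta\|).
\]
We apply it to $\varphi(\theta)=\max_{w\in\cW}\{\ip{\theta}{w}-c(w)\}$, for which $\partial\varphi(-\vartheta)=\cW^*(\vartheta)$.

For (R2), choose for each proper face $F$ of $\cW$ a vector $\zeta_F\neq0$ whose set of minimizers over $\cW$ is $F$. Let $\Theta_F$ be the closed set of tilts for which $F$ contains an optimal load. Then $\Theta_F+r\zeta_F\subseteq\Theta_F$ for $r\ge0$. Hence the Borel set $\Theta_F\setminus\bigcup_{k\ge1}(\Theta_F+\zeta_F/k)$ meets each line parallel to $\zeta_F$ at most once, and it is null by Fubini's theorem.

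Take a tilt outside these null sets for which (R1) holds, and absorb it into $c$. Let $F$ be the face whose relative interior contains $w^*$. If $\Pi x\in F$, then $w^*=\eps\Pi x+(1-\eps)\Pi x'$ for some $\eps>0$ and $x'\in\cX$, so $x$ uses only paths in $\cA^*$. If $F=\cW$, this shows that $\cA^*=\cA$, and (R2) is trivial.

Otherwise, it shows that every path that is shortest for its source under the link lengths $\zeta_F$ belongs to $\cA^*$. Thus $\ip{\zeta_F}{\Pi x-w^*}\ge\mu_1\sum_{\alpha\notin\cA^*}x_\alpha$ on $\cX$ for some $\mu_1>0$. By the choice of the tilt, $F$ contains a minimizer of $c-r\ip{\zeta_F}{\cdot}$ over $\cW$ for some $r>0$. As $\ip{\zeta_F}{\cdot}$ is constant on $F$, the point $w^*$ is such a minimizer. Hence $c(w)-C^*\ge r\ip{\zeta_F}{w-w^*}$ on $\cW$, which gives (R2).
\end{IEEEproof}

Let $\cT$ be the span of the vectors $\Pi_\alpha-\Pi_\beta$, where $\alpha,\beta\in\cA^*$ have a common source. Let $Q$ be a matrix whose columns are vectors of this form and are a basis of $\cT$. For a positive diagonal matrix $B$, put
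\[
P_B=Q(Q^\top BQ)^{-1}Q^\top,\qquad\text{so that}\qquad\theta^\top P_B\theta=\max_{z\in\cT}\{2\ip{\theta}{z}-z^\top Bz\},
\]
with $P_B=0$ if $\cT=\{0\}$. The following lemma provides a diagonal substitute for the Hessian, without any smoothness of the costs.

\begin{lemma}\label{lem:structure}
Assume \textup{(R1)} and let $\eps>0$. There is a positive diagonal matrix $B$ such that $\tr(\Sigma P_B)\le\tr(\Sigma\chi)+\eps$ and
\begin{equation}\label{eq:local}
\ip{\pi}{z}\ge(1-\eps)f(z)+\tfrac12z^\top Bz
\end{equation}
for all sufficiently small $z\in\cZ$ and all $\pi\in\partial c(w^*+z)$.
\end{lemma}

\begin{IEEEproof}
By optimality, there is $p\in\partial c(w^*)$ with $\ip{p}{z}\ge0$ on $\cZ$. The functions $f_e(y)=c_e(w_e^*+y)-c_e(w_e^*)-p_ey$ are convex, nonnegative and zero at $0$, and
\[
f(z)=\sum_ef_e(z_e)+\ip{p}{z}.
\]
Some optimal flow uses every path of $\cA^*$. Hence every $z\in\cT$ satisfies $\pm rz\in\cZ$ for small $r>0$, and so $\ip{p}{z}=0$. Conversely, suppose that $w^*\pm rz=\Pi x^\pm$ with $x^\pm\in\cX$. Then $(x^++x^-)/2$ is optimal, so $x^\pm$ are supported on $\cA^*$ and $z\in\cT$.

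\emph{Step 1: expansion along rays.}
Let $z=\chi\theta$. The vectors $\pm z=\lim_{r\downarrow0}z(\pm r\theta)/r$ lie in the cone generated by $\cZ$, which is closed because $\cZ$ is a polytope. Thus $z\in\cT$. For fixed $\lambda\in(0,1)$ and small $r$, each $\lambda rz_e$ lies between $0$ and $z_e(r\theta)$. Therefore
\[
f(\lambda rz)=\sum_ef_e(\lambda rz_e)\le f(z(r\theta))=q(z)r^2+o(r^2).
\]
Letting $\lambda\uparrow1$ and using \eqref{eq:liminf}, we obtain
\begin{equation}\label{eq:ray}
f(rz)=q(z)r^2+o(r^2)\qquad\text{for every }z\in\cR.
\end{equation}

\emph{Step 2: the subspace $\cR$.}
Let $\cE_0$ be the set of links on which every vector of $\cR$ vanishes, and let $\cE_1=\cE\setminus\cE_0$. By \eqref{eq:ray}, $f_e(y)=\cO(y^2)$ as $y\to0$ for $e\in\cE_1$. If $z\in\cT$ vanishes on $\cE_0$, it follows that $f(rz)=\cO(r^2)$, and $q(z)<\infty$ by \eqref{eq:liminf}. Hence
\begin{equation}\label{eq:range}
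\cR=\{z\in\cT:z_e=0\text{ for all }e\in\cE_0\}.
\end{equation}

\emph{Step 3: $q$ is diagonal.}
For $e\in\cE_1$, the convex functions $y\mapsto f_e(ry)/r^2$ are locally uniformly bounded as $r\downarrow0$. Along a common subsequence they converge to convex functions $\bar f_e$ with $0\le\bar f_e(y)\le Ky^2$. By \eqref{eq:ray}, $\sum_{e\in\cE_1}\bar f_e(z_e)=q(z)$ on $\cR$.

Let $\xi$ be a standard Gaussian vector in $\cR$. Each $\xi_e$ with $e\in\cE_1$ is nondegenerate, so $g_e(y)=\mathbb E\bar f_e(y+\xi_e)$ is smooth and convex. Moreover, $\sum_{e\in\cE_1}g_e(z_e)-q(z)$ is constant on $\cR$. Differentiating twice at $0$ gives
\[
2q(z)=\sum_{e\in\cE_1}h_ez_e^2\quad\text{on }\cR,\qquad\text{where }h_e=g_e''(0)\ge0.
\]

\emph{Step 4: choice of $B$.}
For $\delta\in(0,1)$, let $B_e=(1-\delta)h_e+\delta^2$ on $\cE_1$ and $B_e=1/\delta$ on $\cE_0$. For small $\delta$,
\begin{equation}\label{eq:strict}
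\tfrac12z^\top Bz<q(z)\qquad\text{for all }z\in\cR\setminus\{0\}.
\end{equation}
We also have $z^\top Bz\ge(1-\delta)q_\delta(z)$, where $q_\delta(z)=\sum_{\cE_1}h_ez_e^2+\delta^{-1}\sum_{\cE_0}z_e^2$. By \eqref{eq:range}, the form $q_1\le q_\delta$ is positive definite on $\cT$. As $\delta\to0$, the maximizers over $\cT$ of $2\ip{\theta}{z}-(1-\delta)q_\delta(z)$ therefore stay bounded, and their limit points lie in $\cR$. Consequently,
\[
\limsup_{\delta\to0}\theta^\top P_B\theta\le\max_{z\in\cR}\{2\ip{\theta}{z}-2q(z)\}=\theta^\top\chi\theta.
\]
Fix $\delta$ so small that both \eqref{eq:strict} and the trace bound hold.

\emph{Step 5: proof of \eqref{eq:local}.}
Suppose that \eqref{eq:local} fails at points $r_kz_k$ with subgradients $\pi_k$, where $r_k\downarrow0$, $\|z_k\|=1$ and $z_k\to z$. Then $\omega_k=\ip{\pi_k}{r_kz_k}-f(r_kz_k)\ge0$ satisfies
\begin{equation}\label{eq:fail}
\omega_k+\eps f(r_kz_k)<\tfrac12r_k^2z_k^\top Bz_k.
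\end{equation}
By \eqref{eq:liminf}, $z\in\cR$. Fix $0<\lambda<\lambda'<1$. For large $k$, each $\lambda'z_e$ lies between $0$ and $z_{k,e}$. The monotonicity of the slopes of each $c_e$, together with \eqref{eq:ray}, gives
\[
r_k\ip{\pi_k}{z}\ge\frac{f(\lambda'r_kz)-f(\lambda r_kz)}{\lambda'-\lambda}=(\lambda+\lambda')q(z)r_k^2+o(r_k^2).
\]
The subgradient inequality gives $\omega_k\ge r_k\ip{\pi_k}{z}-f(r_kz)$. Letting $k\to\infty$ and then $\lambda,\lambda'\uparrow1$, we find $\liminf_k\omega_k/r_k^2\ge q(z)$. This contradicts \eqref{eq:strict} and \eqref{eq:fail}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}c)]
Fix $\eps\in(0,1)$, take $B$ from Lemma~\ref{lem:structure}, and let $A=BP_B$.

We first check that $\tilde\sigma_e<1$, which is trivial if $\cT=\{0\}$. Otherwise we use the following fact \cite{BT90}: if $Q$ has full column rank and $B$ is positive diagonal, the weighted least-squares solution $(Q^\top BQ)^{-1}Q^\top By$ is a convex combination of the vectors $Q_S^{-1}y_S$, where $S$ ranges over the sets of rows for which $Q_S$ is square and invertible. By Cramer's rule, each entry of $QQ_S^{-1}$ is zero or, up to sign, a ratio of two minors of the integer matrix $Q$. Its absolute value is thus at most $\Delta$. Since $A^\top=Q(Q^\top BQ)^{-1}Q^\top B$, we get $|A_{ee'}|\le\Delta$. Hence $\tilde\sigma_e\le\Delta\sqrt{\tr\Sigma}<1$ by \eqref{eq:norm}.

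Next we bound $F_A$. Since $Q^\top(I-A)=0$, every column $\zeta$ of $I-A$ is orthogonal to $\cT$. The path length $(\Pi^\top\zeta)_\alpha$ is therefore constant on $\cA_i\cap\cA^*$ for each source $i$. Writing $\nabla^2h^*$ as a covariance and using (R2), we obtain
\[
\zeta^\top G\zeta=\eta_n\sum_i\min_{y\in\R}\sum_{\alpha\in\cA_i}X_\alpha\big[(\Pi^\top\zeta)_\alpha-y\big]^2\le K\eta_n\sum_{\alpha\notin\cA^*}X_\alpha\le K\eta_n[C(X)-C^*].
\]
As $\eta_n\to0$ and $R(t)=\cO(\log t)$, it follows that $\int_0^tF_A\,ds=o(\log t)$.

Finally, we have
\[
\tilde\sigma_e\sqrt{\cI_e\log t}\le\frac{B_e\cI_e}{2}+\frac{\tilde\sigma_e^2}{2B_e}\log t,\qquad
\sum_e\frac{\tilde\sigma_e^2}{B_e}=\tr(\Sigma P_BBP_B)=\tr(\Sigma P_B).
\]
Along $t=T_n$, Lemma~\ref{lem:fine} thus gives
\[
\int_0^t\Big[\ip{\pi}{w-w^*}-\tfrac12(w-w^*)^\top B(w-w^*)\Big]ds\le\tfrac12\tr(\Sigma P_B)\log t+o(\log t).
\]
By part b), $w(t)\to w^*$, so \eqref{eq:local} applies from some time on. Hence
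\[
(1-\eps)R(T_n)\le\tfrac12[\tr(\Sigma\chi)+\eps]\log T_n+o(\log T_n).
\]
Since $R$ is nondecreasing and $\log T_n\sim\log T_{n-1}$, letting $\eps\to0$ along a sequence proves \eqref{eq:upper}.
\end{IEEEproof}

\section{The Lower Bound}\label{app:lower}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
For each $\vartheta$, Girsanov's theorem determines the law of the closed-loop system. Draw $\vartheta$ from the Gaussian law $\mathcal N(0,\Sigma)$, independently of $W$ and of the seed. This law is equivalent to Lebesgue measure, so by Fubini's theorem it suffices to prove the bound almost surely under the joint law.

Subtracting $\int_0^t\pi(w)\,ds$ from the observed cumulative link prices gives the observable process $\xi(t)=\vartheta t+\Sigma^{1/2}W(t)$. Whatever the scheme, the likelihood of $\vartheta$ at time $t$ is proportional to
\[
\exp\big(\vartheta^\top\Sigma^{-1}\xi(t)-\tfrac t2\vartheta^\top\Sigma^{-1}\vartheta\big).
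\]
The posterior mean is therefore $\hat\vartheta(t)=\xi(t)/(1+t)$. It follows that the innovation $\hat\xi(t)=\xi(t)-\int_0^t\hat\vartheta\,ds$ is a continuous martingale in the filtration generated by the seed and the observations, with quadratic variation $\Sigma t$.

Let $\hat w(t)$ be the element of least norm of $\cW^*(\hat\vartheta(t))$. Let $R$ and $\hat R$ be the cumulative excess consumptions of $w$ and $\hat w$ in the $\vartheta$-tilted network. Since $c(w)+\ip{\hat\vartheta}{w}\ge c(\hat w)+\ip{\hat\vartheta}{\hat w}$, we have
\begin{equation}\label{eq:compare}
R(t)-\hat R(t)\ge\int_0^t\ip{w-\hat w}{\vartheta-\hat\vartheta}\,ds
=\int_0^t\ip{w-\hat w}{d\hat\xi}-\int_0^t\ip{w-\hat w}{\Sigma^{1/2}dW}.
\end{equation}
The first integral on the right is a martingale in the observation filtration. The second is a martingale in that filtration enlarged by $\vartheta$. The first integral is the same in both filtrations, because $\hat\xi$ is a continuous semimartingale in both and the integrand is bounded and observable. Each has quadratic variation at most $K\int_0^t\|w-\hat w\|^2ds$.

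By Proposition~\ref{prop:generic}, the tilted network is almost surely regular, and then \eqref{eq:QG} bounds this quadratic variation by $K(R+\hat R)$. Both integrals are thus $o(R+\hat R)+\cO(1)$. For every $\eps\in(0,1)$, \eqref{eq:compare} therefore gives
\begin{equation}\label{eq:ratio}
(1+\eps)R(t)\ge(1-\eps)\hat R(t)-\cO(1).
\end{equation}

It remains to evaluate $\hat R$. Put $\theta(t)=\vartheta-\hat\vartheta(t)=(\vartheta-\Sigma^{1/2}W(t))/(1+t)$, which tends to $0$. By \eqref{eq:expand} for the tilted network, the excess consumption of $\hat w$ is $\frac12\theta^\top\chi_\vartheta\theta+o(\|\theta\|^2)$. The process $r\mapsto e^{-r/2}W(e^r)$ is a stationary ergodic Ornstein--Uhlenbeck process with identity covariance, and $\sqrt t\,\theta(t)+\Sigma^{1/2}W(t)/\sqrt t\to0$. The ergodic theorem then yields
\[
\frac1{\log t}\int_0^t\theta(s)\theta(s)^\top ds\to\Sigma\quad\text{(a.s.)}.
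\]
Hence $\hat R(t)/\log t\to\frac12\tr(\Sigma\chi_\vartheta)$, and the theorem follows from \eqref{eq:ratio}.
\end{IEEEproof}

\end{document}
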